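\documentclass[prl,twocolumn,amsfonts,amsmath,floatfix]{revtex4}
\usepackage{amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tm}{T^{\mathrm{max}}}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Filtering in Real Space: A Quartic Law for Open Channels\\ in Many-Channel Scattering Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much power a shaped beam of finite width can send through an opaque medium, modeled as a lattice of chaotic cavities in which the number of channels per bond is first taken to infinity. For any choice of input and output leads, the largest transmission eigenvalue $\Tm$ is shown to solve a convex optimization problem. For an open slab of thickness $L$ and a convex beam of width $w\gg L$, we prove in every dimension $d\ge2$ that $1-\Tm$ is of order $(L/w)^4$, and we identify the constant. As a consequence, the spectrum of a thick slab under a wide beam is not a filtered random matrix law for any choice of effective parameters. In two dimensions we prove that $\Tm$ has a conformally invariant continuum limit, and obtain its exact asymptotics for both wide and narrow beams.
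\end{abstract}

\maketitle

A thick disordered sample reflects most of the light that falls on it, yet its transmission matrix $t$ has eigenchannels that cross it without loss. These open channels form the upper peak of the bimodal density of the eigenvalues $T$ of $t^\dagger t$ \cite{dorokhov,beenakker}, which is the same for all shapes of a diffusive sample, provided that every channel belongs to the input or to the output \cite{nazarov94}. Exciting them is a central aim of wavefront shaping \cite{vellekoop,cao}. In a typical optical experiment, however, a beam of finite width $w$ falls on a much wider slab of thickness $L$, and light escapes through the dark part of the front face. The largest eigenvalue $\Tm$, which is the best transmission that any wavefront can achieve, is then smaller than one.

Goetschy and Stone \cite{gs} computed the spectrum when random fractions $m_1$ and $m_2$ of the input and output channels are retained. They reported that the resulting filtered random matrix (FRM) laws also describe a focused spot on a slab without walls. Popoff \emph{et al.}\ \cite{popoff} examined this question and concluded from simulations that the spectrum does belong to the FRM family, with an effective $m_1$ fixed by the variance. That description has since been used to interpret focusing experiments \cite{hsu}. A second approach, descended from Nazarov's circuit theory \cite{nazarov94,nazarov99}, is the nonlinear matrix transport theory of Gaspard and Goetschy \cite{gg25,gg26}. It applies to open samples, but it is not mathematically rigorous, and for a finite beam on an open slab its equations are solved numerically \cite{gg26}. To our knowledge, the rate at which open channels are recovered as the beam is widened has not been determined.

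Here we find this rate, with proofs, in a network model. Consider a finite graph whose vertices are \emph{sites}, all of the same degree $D$, and \emph{terminals}, each attached to one site. Every site is connected by a path to some terminal. Each bond carries $n$ channels in each direction. At a site $x$ the $Dn$ incoming amplitudes are mapped to the $Dn$ outgoing ones by a unitary matrix $U_x$. The $U_x$ are independent, and are all drawn either from the circular unitary ensemble or, for a reciprocal medium, from the circular orthogonal ensemble. Waves are injected at a nonempty set $I$ of terminals and collected at a nonempty set $O$. Whatever reaches another terminal is lost. If $W$ is the operator that applies all the $U_x$ once, and $P_I$, $P_O$ project on the directed bonds leaving $I$ and entering $O$, then
\be
t=P_O(1-W)^{-1}P_I .
\ee
We regard $t^\dagger t$ as an $n|I|\times n|I|$ matrix, and we always let $n\to\infty$ first, on a fixed graph.

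The spectrum is governed by two real fields $p$ and $q$ on the vertices. Write $y\sim x$ for neighbors. For $-1<s<1$, we call $(p,q)$ an \emph{$s$-subsolution} if $p_x+q_y>0$ whenever $y\sim x$, if
\be
\label{sub}
\sum_{y\sim x}\frac{p_y-p_x}{p_y+q_x}\ge0,\qquad
\sum_{y\sim x}\frac{q_y-q_x}{q_y+p_x}\ge0
\ee
at every site $x$, and if on the terminals
\be
\label{bc}
p,q\le1,\qquad p\le-s\ \text{on }I,\qquad q\le-s\ \text{on }O .
\ee

\begin{theorem}
\label{thm1}
As $n\to\infty$, the eigenvalue distribution of $t^\dagger t$ converges in probability to a deterministic law $\mu$, and the largest eigenvalue converges in probability to the top $\Tm$ of its support. The limits are the same for both ensembles. The set of triples $(p,q,s)$ such that $(p,q)$ is an $s$-subsolution is convex, and
\be
\label{var}
\Tm=\left(\frac{1-s^*}{1+s^*}\right)^2,
\ee
where $s^*$ is the supremum of $s$ over this set.
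\end{theorem}

All proofs are in the Supplementary Material. The whole law $\mu$ is obtained there from the case of equality in Eq.~(\ref{sub}). Those equations are a lattice version of the matrix diffusion equation of Refs.~\cite{nazarov94,gg26}. What we gain from Eq.~(\ref{var}) is that any trial pair gives a bound on $\Tm$, as in Lehner's variational formulas for the norms of free operators \cite{lehner}.

We now specialize to a slab in $\mathbb Z^d$, $d\ge2$. Its sites are the points $(j,y)$ with $1\le j\le L-1$ and $y$ in a finite cross section $\Sigma\subset\mathbb Z^{d-1}$. Every lattice bond that leaves this set ends at its own terminal, so there are no walls. When $\Sigma$ is wide, the mean transmission is $1/L$. The shape of the beam is a bounded, open, convex set $\omega\subset\mathbb R^{d-1}$ containing the origin, and $\Sigma$ contains all lattice points of $w\omega$. The input $I$ consists of the front terminals $(0,y)$ with $y\in w\omega$. The output $O$ is any set of back terminals $(L,y)$ that includes those with $y\in w\omega$. Define a length $\xi$ by
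\be
\label{xi}
\xi^2=\frac{L}{8\tan(\pi/2L)},\qquad \frac L4\le\xi\le\frac{L}{\sqrt{4\pi}},
\ee
and let $\sigma_\omega$ be the supremum of the numbers $\sigma$ for which
\be
\label{eff}
\Delta f\ge e^{f}+\sigma e^{-f}
\ee
has a smooth solution $f$ in $\omega$.

\begin{theorem}
\label{thm2}
We have $0<\sigma_\omega<\infty$. As $w/L\to\infty$, uniformly in $L\ge2$, $\Sigma$ and $O$,
\be
\label{quartic}
1-\Tm=\left[4\sigma_\omega+o(1)\right](\xi/w)^4 .
\ee
For $d=2$ and $\omega=(-\frac12,\frac12)$,
\be
\label{ell}
\sigma_\omega=64\max_{0<k<1}k^2(1-k^2)K(k)^4\simeq266.8,
\ee
where $K$ is the complete elliptic integral of the first kind.
\end{theorem}

For a thick two-dimensional slab this gives $1-\Tm\simeq6.76\,(L/w)^4$. To leading order, a detector that covers only the footprint of the beam does as well as one that covers the whole back face.

The exponent can be understood as follows. At $s=0$ the equations for a single column have a family of solutions $p=h\tan\theta$, $q=h\cot\theta$, where $\theta=\pi j/2L$ and $h$ is free. If $h$ is small and varies slowly across the beam, the boundary conditions impose $\xi^2\Delta\ln h\simeq h+s/h$. The three terms balance when $h\sim(\xi/w)^2$ and $s\sim h^2$. Thus the lost \emph{amplitude} $\sqrt{1-\Tm}$ scales as the lateral Thouless energy, like the minigap of a diffusive metal in contact with a superconductor \cite{golubov}.

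The low moments of $\mu$ behave differently. They feel the rim of the beam in proportion to its relative area, which is of order $L/w$. No FRM law can reproduce both effects.

\begin{corollary}
\label{cor}
Let $O$ be the whole back face, and fix a sufficiently large value of $w/L$. If $L$, and then $\Sigma$, are large enough, $\mu$ differs from the filtered bimodal law of Ref.~\cite{gs} for every choice of its parameters $m_1$, $m_2$ and $\bar T$.
\end{corollary}

The proof shows that in this regime any FRM law with the correct mean and variance predicts a loss $1-\Tm$ of order at least $L/w$. The true loss is smaller by three powers of $L/w$. This is compatible with the FRM laws being a good approximation for the moderate widths simulated in Ref.~\cite{popoff}.

In two dimensions we can treat samples of general shape. Let $\Omega$ be a bounded Jordan domain with two disjoint, nondegenerate closed boundary arcs $\mathsf I$ and $\mathsf O$. Its \emph{modulus} is the number $m$ such that $\Omega$ maps conformally onto $(0,1)\times(0,m)$, with the two arcs going to the sides of length $m$. Take as sites the points of $\Omega\cap\delta\mathbb Z^2$. A bond that leaves a site and meets $\partial\Omega$ is cut at the first meeting point, which becomes a terminal. Let $I$ and $O$ be the terminals on $\mathsf I$ and on $\mathsf O$.

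\begin{theorem}
\label{thm3}
There is a continuous nondecreasing function $\mathcal T:(0,\infty)\to(0,1)$ such that $\Tm\to\mathcal T(m)$ as $\delta\to0$, for every $(\Omega,\mathsf I,\mathsf O)$ of modulus $m$. Moreover,
\begin{align}
\label{small}
\mathcal T(m)&\sim\frac{16e}{\pi m}\,e^{-\pi/m}&&(m\to0),\\
\label{large}
1-\mathcal T(m)&\sim\frac{\sigma_\omega}{4\pi^2m^4}&&(m\to\infty),
\end{align}
with $\sigma_\omega$ given by Eq.~(\ref{ell}).
\end{theorem}

The conformal invariance of the continuum equation is a classical property of harmonic maps. Theorem~\ref{thm3} establishes it for the spectral edge of the random matrix. One curve therefore describes transmission through a slab, remission between two patches of the same face, and every other such geometry. For a beam on a long strip whose whole back face is observed, the modulus tends to $K(k)/K(\sqrt{1-k^2})$ with $k^2=1-e^{-\pi w/L}$. In this continuum limit Eq.~(\ref{small}) becomes
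\be
\Tm\sim\frac e\pi\,\frac wL\ln\frac Lw\qquad(w\ll L).
\ee
The dependence on $w/L$ agrees with that of the effective $m_1$ in Ref.~\cite{popoff}, and the prefactor is exact.

In summary, for many-channel networks the best transmission under spatial filtering solves a convex problem, is a conformal invariant in the planar continuum limit, and approaches one as the fourth power of $L/w$. Our theorems do not cover the wave equation in a continuous random medium. Nor do they cover $w\to\infty$ at fixed $n$, where the transverse localization of eigenchannels \cite{yilmaz} is expected to matter. The quartic law should therefore be sought with beams that are wider than the slab is thick, but narrower than that localization width.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\LARGE Supplementary Material}\end{center}

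\section{Transmission eigenvalue density of a network of cavities}
\label{sec1}

The operator $W$ acts on $\bigoplus_e\mathbb C^n$, where $e=(x,y)$ runs over the directed bonds, from $x$ to $y$. It maps the bonds entering a site $x$ to those leaving it by $U_x$, and it annihilates the bonds entering a terminal. We write $P_e$ for the projector on the bond $e$.

\emph{The limit $n\to\infty$.} We use the following theorem. For independent normalized GUE matrices, the normalized trace and the operator norm of every polynomial with matrix coefficients converge almost surely to those of a free semicircular family \cite{ht}. The same is true for independent real symmetric and imaginary antisymmetric Gaussian matrices \cite{schultz}.

Following Collins and Male \cite{cm}, let $X_x$ be a GUE or GOE matrix of size $Dn$, and construct $U_x$ with the same eigenvectors and with independent circular-ensemble eigenphases in increasing order. Since the empirical laws converge to the uniform and semicircle laws, $\|U_x-e^{2\pi iF_{\rm sc}(X_x)}\|\to0$ in probability, where $F_{\rm sc}$ is the semicircle distribution function. The $n\times n$ blocks of the $X_x$ are linear combinations of the Gaussian matrices above, with the same limit in both cases. Hence traces and norms of polynomials in $W$, $W^\dagger$ and the $P_e$ converge in probability. The limit $W$ is a matrix over a $C^*$-algebra $\mathcal A$ with a faithful tracial state $\tau$. We write $\tau_e$ for $\tau$ applied to the diagonal entry $e$. We may compute the limit in the unitary ensemble.

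\begin{lemma}
\label{lemW}
In the limit, $\|W^k\|$ decays exponentially in $k$.
\end{lemma}

\emph{Proof.} We use the decomposition that underlies Haagerup's inequality \cite{haagerup,ks}. Multiplying $W$ on the left by an independent Haar unitary on each bond does not change its law. By asymptotic freeness and faithfulness, we may therefore replace $W$ by $ZW$, where $Z=\mathrm{diag}(z_e)$ and the $z_e$ are free Haar unitaries, free from $\mathcal A$.

The $L^2$ space of the free product is spanned by reduced words $a_0z_{e_1}^{\pm1}a_1\cdots z_{e_r}^{\pm1}a_r$, where $a_i\in\mathcal A$, and $\tau(a_i)=0$ if $a_i$ stands between mutually inverse letters. Words with different sequences of letters are orthogonal. Let $\Pi_e$ project on the words that begin with $1\cdot z_e^{-1}$, and put $\mathsf c_e=z_e(1-\Pi_e)$, $\mathsf d_e=z_e\Pi_e$. The ranges of $\mathsf c_e$ and $\mathsf d_e^\dagger$ are spanned by words that begin with $1\cdot z_e$ and $1\cdot z_e^{-1}$, respectively. Thus, for $a\in\mathcal A$,
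\be
\label{fock}
\mathsf d_e\,a\,\mathsf c_f=0,\qquad
\mathsf c_e^\dagger\, a\,\mathsf c_f=\delta_{ef}\tau(a)\,\mathsf c_e^\dagger\mathsf c_e,\qquad
\mathsf d_e\,a\,\mathsf d_f^\dagger=\delta_{ef}\tau(a)\,\mathsf d_e\mathsf d_e^\dagger .
\ee
Let $\mathsf C=\mathrm{diag}(\mathsf c_e)$ and $\mathsf D=\mathrm{diag}(\mathsf d_e)$. The first relation gives $(ZW)^k=\sum_{j=0}^k(\mathsf CW)^j(\mathsf DW)^{k-j}$. The second gives $\mathsf C^\dagger W^\dagger XW\mathsf C\le\mathcal M(X)$ for every nonnegative scalar diagonal matrix $X$, where $\mathcal M(X)_e=\tau_e(W^\dagger XW)$. This number is the average of $X$ over the bonds that follow $e$, and it is zero if $e$ enters a terminal. So $\mathcal M$ is the transition matrix of a random walk killed at the terminals. By iteration, $\|(\mathsf CW)^j\|^2\le\|\mathcal M^{j-1}(1)\|$, which decays exponentially. The third relation bounds $\|(\mathsf DW)^j\|$ in the same way, with the reversed walk. \qed

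\medskip
In particular, for some fixed $k$, the finite matrices satisfy $\|W^k\|<1/2$ with probability tending to one. The series $G=\sum_kW^k=(1-W)^{-1}$ then converges uniformly, and the moments and the norm of $t^\dagger t$ converge. By faithfulness, the limit $\|t\|^2$ is the top $\Tm$ of the support of $\mu$. From now on we work in the limit.

\begin{lemma}
\label{lemuv}
For $0\le g<1/\|t\|$ there are functions $u,v\ge0$ on the vertices, analytic in $g$ and zero at $g=0$, with the following properties. On the terminals $u=g1_I$ and $v=g1_O$. For $y\sim x$ we have $u_xv_y<1$. At every site,
\be
\label{uv}
\sum_{y\sim x}\frac{u_y-u_x}{1-u_yv_x}=0,\qquad \sum_{y\sim x}\frac{v_y-v_x}{1-u_xv_y}=0 .
\ee
Finally, if $x'$ denotes the site attached to the terminal $x$,
\be
\label{mu}
\int\frac{\mu(dT)}{1-g^2T}=\frac1{|I|}\sum_{x\in I}\frac1{1-u_xv_{x'}} .
\ee
\end{lemma}

\emph{Proof.} Introduce
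\be
\label{R}
R=\begin{pmatrix}1-W&-gP_I\\-gP_O&1-W^\dagger\end{pmatrix}^{-1},\qquad r^e_{ab}=\tau_e(R_{ab}).
\ee
The expansion in $g$ converges for $|g|<1/\|t\|$. For $g\ge0$ it gives $R_{22}=R_{11}^\dagger$, $P_IR_{11}P_I=(1-g^2t^\dagger t)^{-1}P_I$, and
\be
\label{R12}
R_{12}=g\,GP_I(1-g^2t^\dagger t)^{-1}P_IG^\dagger\ge0,\qquad
R_{21}=g\,G^\dagger P_O(1-g^2tt^\dagger)^{-1}P_OG\ge0 .
\ee

Let $e$ and $e'$ leave the same site. Haar measure is invariant under the variation $\delta W=XW$, $\delta W^\dagger=-W^\dagger X$, for $X$ acting on the bonds that leave this site. Under it, $\delta R_{ab}=R_{a1}XWR_{1b}-R_{a2}W^\dagger XR_{2b}$. Take for $X$ the matrix unit $E_{ij}$, with $i$ a channel of $e$ and $j$ a channel of $e'$, and sum the $(i,j)$ entries. Traces factorize as $n\to\infty$, so
\[
\tau_e(R_{a1})\,\tau_{e'}(WR_{1b})=\tau_e(R_{a2}W^\dagger)\,\tau_{e'}(R_{2b}).
\]
To be precise, this Schwinger--Dyson identity is first derived for polynomials in $W$ and $W^\dagger$. It extends to $R$ for small $g$ because, by Lemma~\ref{lemW}, the series and its variation converge absolutely. It then holds for $|g|<1/\|t\|$ by analyticity. Using Eq.~(\ref{R}) and $P_eP_I=P_{e'}P_I=0$, it becomes
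\be
\label{SD}
r^e_{a1}\,(r^{e'}_{1b}-\delta_{1b})=(r^e_{a2}-\delta_{a2})\,r^{e'}_{2b}.
\ee
Exchanging $W\leftrightarrow W^\dagger$, $I\leftrightarrow O$ and $1\leftrightarrow2$ gives the mirror identity for two bonds that enter the same site.

Take $a=b=1$ and $e=e'$. Then $r^e_{11}(r^e_{11}-1)=r^e_{12}r^e_{21}\ge0$. At $g=0$ we have $r^e_{11}=\tau_e(G)=1$, because the law of $W$ is invariant under multiplication by a phase. By continuity $\rho_e:=r^e_{11}=r^e_{22}$ is real and at least $1$. The mirror identity gives the same conclusions for bonds that leave a terminal.

The case $(a,b)=(1,2)$ shows that $u_x=r^e_{12}/\rho_e$ is the same for all bonds $e$ leaving $x$. Likewise $v_y=r^e_{21}/\rho_e$ is the same for all bonds entering $y$. If $e$ leaves a terminal then $P_eW=0$, and Eq.~(\ref{R}) gives $u=g1_I$. In the same way $v=g1_O$. For $e=(x,y)$, the relation $\rho_e(\rho_e-1)=r^e_{12}r^e_{21}$ now reads $\rho_e=1/(1-u_xv_y)$. This proves $u_xv_y<1$ and Eq.~(\ref{mu}).

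Finally, let $P_{\rm in}$ and $P_{\rm out}$ project on the bonds entering and leaving a site $x$, so that $P_{\rm out}W=WP_{\rm in}=U_x$. Cyclicity of the trace gives $\sum_{\rm out}\tau_e(WR_{11})=\sum_{\rm in}\tau_e(R_{11}W)$, which by Eq.~(\ref{R}) means $\sum_{\rm out}\rho_e=\sum_{\rm in}\rho_e$. Equation~(\ref{R12}) gives $P_{\rm out}R_{12}P_{\rm out}=U_xR_{12}U_x^\dagger$, so $\sum_{\rm out}r^e_{12}=\sum_{\rm in}r^e_{12}$. Together these give $\sum_{y\sim x}(u_y-u_x)\rho_{(y,x)}=0$. This is the first equation in (\ref{uv}), and the second is its mirror image. \qed

\medskip
At $g=0$ the linearization of Eq.~(\ref{uv}) is the Dirichlet Laplacian, which is invertible. Equations~(\ref{uv}) and (\ref{mu}) therefore determine all moments of $\mu$.

\section{Convex formula for the largest eigenvalue}
\label{sec2}

Make the change of variables
\be
\label{mob}
p=\frac{1-u}{1+u},\qquad q=\frac{1-v}{1+v},\qquad g=\frac{1+s}{1-s},\qquad\text{so that}\qquad
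\frac1{1-u_xv_y}=\frac{(1+p_x)(1+q_y)}{2(p_x+q_y)} .
\ee
Equation~(\ref{uv}) becomes the case of equality in Eq.~(\ref{sub}). The terminal values are $p=-s$ on $I$, $q=-s$ on $O$, and $1$ otherwise. We call this pair \emph{the solution}. It is an $s$-subsolution, and it exists whenever $g<1/\|t\|$.

Let a bar denote the average over $y\sim x$. When all $p_y+q_x$ are positive, the Cauchy--Schwarz inequality gives
\be
\label{Phi}
\Phi_x(p,q):=\Big[\,\overline{(p_y+q_x)^{-1}}\,\Big]^{-1}-q_x
=\min_{\bar c=1}\Big[\,\overline{|c_y|^2p_y}+\big(\overline{|c_y|^2}-1\big)q_x\Big],
\ee
where the $c_y$ may be complex. The first sum in Eq.~(\ref{sub}) has the sign of $\Phi_x(p,q)-p_x$, and the second has the sign of $\Phi_x(q,p)-q_x$. The right side of Eq.~(\ref{Phi}) is a minimum of linear forms with nonnegative coefficients. Hence $\Phi_x$ is concave, nondecreasing and homogeneous of degree one. This proves the convexity claimed in Theorem~\ref{thm1}. It also shows that Eq.~(\ref{sub}) is preserved by sums and positive multiples. Taking $c=1$ shows that subsolutions are subharmonic, so they are at most $1$ everywhere.

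\emph{End of the proof of Theorem~\ref{thm1}.} Let $(p^0,q^0)$ be an $s_0$-subsolution, and put $g_0=(1+s_0)/(1-s_0)$. We must show that $g_0\le1/\|t\|$.

Suppose that $p,q$ are complex, with $\mathrm{Re}\,p\ge p^0$ and $\mathrm{Re}\,q\ge q^0$. The first expression for $\Phi_x$ is then holomorphic. It equals the linear form in Eq.~(\ref{Phi}) for $c_y=(\Phi_x+q_x)/(p_y+q_x)$, and this choice has $\bar c=1$. Therefore
\[
\mathrm{Re}\,\Phi_x(p,q)\ge\Phi_x(p^0,q^0)\ge p^0_x .
\]
For complex $s$ with $\mathrm{Re}\,s<s_0$, fix the terminal values as for the solution, start from $p=q=1$ on the sites, and iterate $(p_x,q_x)\mapsto(\Phi_x(p,q),\Phi_x(q,p))$. By induction, the iterates are holomorphic in $s$ and their real parts are at least $(p^0,q^0)$.

At $s=-1$ the pair $p=q=1$ is a fixed point. The derivative of the iteration there is the killed random walk acting on each component, and its spectral radius is less than one. For $s$ near $-1$ the iterates thus converge to the unique nearby fixed point, which is the solution. By the theorems of Montel and Vitali they converge in the whole half plane $\mathrm{Re}\,s<s_0$, to a holomorphic limit with $\mathrm{Re}(p_x+q_y)>0$ on every bond.

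By Eq.~(\ref{mob}), the function (\ref{mu}) now continues analytically along $0\le g<g_0$. Its Taylor coefficients are nonnegative and its radius of convergence is $1/\|t\|$. By Pringsheim's theorem it is singular at $1/\|t\|$, if this is finite. Hence $g_0\le1/\|t\|$. \qed

\medskip
\emph{Sliding principle.} Call a pair a \emph{barrier} at $x$ if the denominators in Eq.~(\ref{sub}) are positive and both sums are strictly negative. Let $X$ be a subsolution. Let $Y^t$ be a continuous one-parameter family of barriers on a finite set of sites, with $Y^t\ge X$ on all neighbors outside the set. Inequalities between pairs are meant componentwise. If $Y^t>X$ on the set for one $t$, then this holds for all $t$. Indeed, at a first contact, say in the component $p$ at $x$, monotonicity would give $p^X_x\le\Phi_x(X)\le\Phi_x(Y^t)<p^{Y^t}_x$, a contradiction.

\section{Filtering by a wide beam on an open slab}
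\label{sec3}

We prove Theorem~\ref{thm2}. Put $\alpha=\pi/2L$, and use the coordinates $\theta=j\alpha\in[0,\pi/2]$ and $z=y/\xi$. The lateral mesh $1/\xi$ is comparable to $\alpha$ and is at most $2$. Note that $\xi^{-2}=(16/\pi)\alpha\tan\alpha$.

\emph{Trial pairs.} Given smooth functions $\chi,a_0,a_1,b,\eta$ of $z$, with $b>0$, define
\be
h=e^\chi,\qquad l=1-\frac{4\theta}\pi,\qquad a=a_0-\frac{2\theta}\pi(a_0+a_1),\qquad
\gamma=\frac{|\nabla\chi|^2}{64\,\xi^2\sin^2\alpha},
\ee
and
\be
\label{trial}
p=h\tan(\theta+A_+),\qquad q=h\cot(\theta-A_-),\qquad
A_\pm=\eta+\frac{a-(b+2\eta)l}2\cos2\theta\pm\Big[\frac{a+bl}2+\gamma\sin4\theta\Big].
\ee
The values on the two faces, $j=0$ and $j=L$, are
\be
\label{faces}
p_0=h\tan a_0,\qquad q_L=h\tan a_1,\qquad p_L=q_0=h\cot b .
\ee

\begin{lemma}
\label{lemtrial}
There is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$. Suppose that within distance $2$ of a column we have $|\nabla^i\chi|\le\epsilon^i$ for $1\le i\le4$, and that each $c\in\{a_0,a_1,b,\eta\}$ satisfies $|\nabla^ic|\le\epsilon^{2+i}$ for $0\le i\le2$. Then $p$ increases and $q$ decreases along the column. At each of its sites the denominators in Eq.~(\ref{sub}) are positive, and each of the two sums is a positive multiple of
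\be
\label{res}
\frac{\sin2\theta}2\Big[\Delta\chi+\frac{a_0+a_1}2-b-2\eta\Big]+\kappa\eta+O(\epsilon^4),\qquad
\kappa=\frac L2\tan\alpha\in\Big[\frac\pi4,1\Big].
\ee
Moreover,
\be
\label{ratio}
\frac{p-p_0}{p_L-p}=[1+O(\epsilon^2)]\,b\tan\theta,\qquad
\frac{q-q_L}{q_0-q}=[1+O(\epsilon^2)]\,b\cot\theta .
\ee
The number $\epsilon_0$ and the implied constants depend only on $d$.
\end{lemma}

\emph{Proof.} The functions $A_\pm$ and their first two $\theta$-derivatives are $O(\epsilon^2)$, and their $i$th $z$-derivatives are $O(\epsilon^{2+i})$ for $i\le2$. So $\phi=\theta+A_+$ increases from $a_0$ to $\pi/2-b$ with slope $1+O(\epsilon^2)$, and $\psi=\theta-A_-$ increases from $b$ to $\pi/2-a_1$. The first ratio in Eq.~(\ref{ratio}) equals
\[
\frac{\sin(\phi-a_0)}{\sin(\pi/2-b-\phi)}\,\frac{\sin b}{\cos a_0},
\]
which gives the stated estimate. The second ratio is treated in the same way.

Fix a site $x=(\theta,z)$. For $x$ and each neighbor write $p_y=h\tan\phi_y$, always with the value $h=h(z)$ of the central column. For a lateral neighbor at $z'$,
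\[
\phi_y=\Theta\big(\chi(z')-\chi(z),\,\theta+A_+(\theta,z')\big),\qquad \Theta(c,\phi)=\arctan(e^c\tan\phi).
\]
The map $\Theta$ is the time-$c$ flow of the vector field $\frac12\sin2\phi$. It is therefore smooth up to and across $\phi=\pi/2$, which makes the estimates below uniform in $L$. We have $|\phi_y-\psi|\le\pi/4+O(\epsilon)$, and
\[
\frac h{p_y+q_x}=\frac{\cos\phi_y\sin\psi}{\cos(\phi_y-\psi)}=\sin\psi\cos\psi-\sin^2\psi\,\tan(\phi_y-\psi).
\]
The middle expression is positive, also for $y=x$. The last one shows that the first sum in Eq.~(\ref{sub}) is a positive multiple of $\sum_{y\sim x}[\tan(\phi_y-\psi)-\tan(\phi_x-\psi)]$.

The two neighbors in the column contribute the second difference, with step $\alpha$, of $t\mapsto\tan[t+A_+(\theta+t)+A_-(\theta)]$. Expand this function to first order in $A_\pm$. The remainder has $C^2$ norm $O(\epsilon^4)$, so the contribution is
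\[
\sec^2\alpha\,\big[\delta^2A_++2\sin^2\alpha\,(A_++A_-)\big]+O(\alpha^2\epsilon^4),
\]
where $\delta^2$ is the second difference in $\theta$. For an affine function $c(\theta)$,
\[
\delta^2(c\cos2\theta)=-4\sin^2\alpha\;c\cos2\theta-2c'\alpha\sin2\alpha\sin2\theta,\qquad
\delta^2\sin4\theta=-4\sin^22\alpha\sin4\theta .
\]
The contribution is therefore $\xi^{-2}$ times
\be
\label{long}
\frac{\sin2\theta}2\Big[\frac{a_0+a_1}2-b-2\eta\Big]+\kappa\eta-\frac{\sin4\theta}4|\nabla\chi|^2+O(\epsilon^4).
\ee

The two neighbors in the $i$th lateral direction contribute the second difference, with step $1/\xi$, of $\tan(\phi_y-\psi)$ as a function of $z'$. Setting $A_\pm=0$ changes the second derivative of this function by $O(\epsilon^4)$. What remains is $\tan[\Theta(\chi(z')-\chi(z),\theta)-\theta]$. Its fourth derivative is $O(\epsilon^4)$, and its second derivative at $z'=z$ is $\frac12\sin2\theta\,\partial_i^2\chi+\frac14\sin4\theta\,(\partial_i\chi)^2$. Summing over $i$ and adding Eq.~(\ref{long}) gives Eq.~(\ref{res}). The reflection $\theta\to\pi/2-\theta$, together with $a_0\leftrightarrow a_1$, exchanges $p$ and $q$ in Eq.~(\ref{trial}). This gives the second sum. \qed

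\medskip
From now on $\varepsilon=\xi/w$, $Y=y/w=\varepsilon z$, and $s=\sigma\varepsilon^4$ with $\sigma>0$ fixed. We write $N(f)=e^f+\sigma e^{-f}$. If $f$ solves Eq.~(\ref{eff}) in a domain, then $f(\lambda Y)+2\ln\lambda$ solves it in the domain divided by $\lambda$, with $\sigma$ replaced by $\lambda^4\sigma$. The function $f=|Y|^2-M$, with $M$ large, shows that $\sigma_\omega>0$. By Eq.~(\ref{var}) we have $1-\Tm=4s^*/(1+s^*)^2$, so we must prove that $s^*/\varepsilon^4\to\sigma_\omega<\infty$.

\medskip
\emph{Lower bound on $s^*$.} Let $\sigma<\sigma_\omega$. By scaling and the convexity of $\omega$, there is a smooth compactly supported $f$ on $\mathbb R^{d-1}$ with $\Delta f>N(f)$ on $\bar\omega$. Choose
\[
h=\varepsilon^2e^{f(Y)},\qquad b=h,\qquad \eta=\varepsilon^3,\qquad a_1=-\frac sh,\qquad
a_0=-\frac sh-2\varepsilon^2[\Delta f-N(f)]+4\varepsilon^3 .
\]
Lemma~\ref{lemtrial} applies in every column, with $\epsilon=O(\varepsilon)$. The bracket in Eq.~(\ref{res}) vanishes identically, which leaves $\kappa\varepsilon^3+O(\varepsilon^4)>0$. By monotonicity in $\theta$, we have $p,q\le h\cot h\le1$ everywhere, including on the lateral terminals. On the whole back face $q_L\le-s$. Inside the beam $a_0\le-s/h$ for small $\varepsilon$, so $p_0\le-s$ there. The pair is an $s$-subsolution. Hence $\liminf s^*/\varepsilon^4\ge\sigma_\omega$.

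\medskip
\emph{Upper bound on $s^*$.} Suppose that $s^*>s=\sigma\varepsilon^4$ along a sequence of slabs with $\varepsilon\to0$, with arbitrary $L$, $\Sigma$ and $O$. We show that $\sigma\le\sigma_\omega$. The method is that of perturbed test functions and relaxed limits \cite{evans,bs}.

Let $X=(p,q)$ be the solution. In a column inside the beam, $p_0=q_L=-s$ and $p_L=q_0=1$. At each site $p$ and $q$ are strictly positive averages of their neighboring values, so $-s<p,q<1$ at the sites of this column. Define
\be
H(y)=\max_{0<j<L}\ \max\Big\{\frac{p+s}{1-p}\cot\theta,\ \frac{q+s}{1-q}\tan\theta\Big\}.
\ee
We say that a trial pair is \emph{matched} in a column if $\tan a_0=\tan a_1=-s/h$ and $\tan b=h$ there. It then has the same face values as $X$. By Eq.~(\ref{ratio}), in a matched column,
\be
\label{match}
H<(1-C\epsilon^2)h\ \Longrightarrow\ \text{the trial pair exceeds }X\text{ at all sites}\ \Longrightarrow\ H<(1+C\epsilon^2)h .
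\ee

\emph{Step 1: an upper bound on $H$.} Let $z_0$ be a column such that the ball of radius $r$ about $\varepsilon z_0$ lies in $\omega$. We claim that, for small $\varepsilon$,
\be
\label{KO}
H\le C\,(r^{-2}+\sqrt\sigma)\,\varepsilon^2
\ee
in this column, with $C=C(d)$. We use barriers of Keller--Osserman type \cite{keller,osserman}. Put $R=r/\varepsilon$, $\rho=R-|z-z_0|$, and, for $t\ge t_0$,
\[
h=\frac{tR^2}{(R^2-|z-z_0|^2)^2},\qquad\text{so that}\qquad h\ge\frac t{4\rho^2},\qquad h\ge\frac t{R^2},\qquad|\nabla^i\chi|\le C\rho^{-i}.
\]
Let $h_0$ be small. Let $\zeta$ be a fixed smooth function of $\ln(h/h_0)$ that increases from $0$ for $h\le h_0$ to $1$ for $h\ge2h_0$. Set
\[
b=(1-\zeta)\arctan h+\zeta\arctan h_0,\qquad
a_0=a_1=-(1-\zeta)\arctan\frac sh+\frac{\zeta b}4,\qquad \eta=-\frac b8 .
\]
Then $b$ is comparable to $\min(h,h_0)$. If $h\ge\sqrt s$, these functions and their first two $\chi$-derivatives are $O(b)$, with constants independent of $h_0$.

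Given $h_0$, choose $\rho_0$ and then $t_0$ so large that $|\nabla^i\chi|\le(b/2d)^{i/2}$ for $\rho\ge\rho_0-4$, and $h\ge8/h_0$ for $\rho<\rho_0$. Require also $t_0\ge r^2\sqrt\sigma$, so that $h\ge\sqrt s$. Lemma~\ref{lemtrial} now applies with $\epsilon^2=O(b)$ in all columns with $\rho\ge\rho_0-2$. The bracket in Eq.~(\ref{res}) is at most $b/2+b/4-b+b/4=0$. The whole expression is thus at most $-\kappa b/8+O(b^2)$, which is negative once $h_0=h_0(d)$ is small enough.

We have obtained a family of barriers on the columns with $\rho\ge\rho_0$. By Eq.~(\ref{faces}) they dominate $X$ on both faces. On the adjacent columns, where $\rho<\rho_0$, both components are at least $h\tan(b/4)>1$. For large $t$ this last bound holds in every column. By the sliding principle, the barrier with $t=t_0$ exceeds $X$. At $z_0$ it has $h=t_0\varepsilon^2/r^2\le h_0$, so it is matched there. Equation~(\ref{match}) gives Eq.~(\ref{KO}).

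\emph{Step 2: a lower bound on $H$.} In Eq.~(\ref{Phi}) take $c=1$ for the lateral neighbors and $c_\pm=\cos(\theta\pm\alpha)/(\cos\theta\cos\alpha)=1\mp\tan\theta\tan\alpha$ for the neighbors $j\pm1$. With $\Delta_\perp$ the lattice Laplacian in $y$, this gives
\[
\Delta_\perp p_j+c_+^2p_{j+1}+c_-^2p_{j-1}-2p_j+2\tan^2\theta\tan^2\alpha\;q_j\ge0 .
\]
Multiply by $\sin\theta\cos^3\theta$, add the reflected inequality for $q$ multiplied by $\sin^3\theta\cos\theta$, and sum over $j$. Apart from the $\Delta_\perp$ terms, the coefficient of $p_j$ for $0<j<L$ is
\[
2\sin\theta\cos^3\theta\,\big[\cos2\alpha\sec^2\alpha-1+\tan^2\alpha\big]=0,
\]
and that of $q_j$ vanishes too. The coefficients of $p_0$ and $q_L$ are $\tan\alpha$, and those of $p_L$ and $q_0$ are zero. Inside the beam, therefore,
\be
\Delta_\perp J\ge\frac s{\xi^2},\qquad J(y)=\frac4L\sum_{j=1}^{L-1}\sin\theta\cos\theta\,(p\cos^2\theta+q\sin^2\theta).
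\ee
Since $-s<p\le2H\tan\theta$ and $-s<q\le2H\cot\theta$, we have $-2s\le J\le2H$. Apply the maximum principle to $J-s|y-y_0|^2/[2(d-1)\xi^2]$. Whenever the ball of radius $rw+1$ about a column $y_0$ lies in the beam, it contains a column with
\be
\label{low}
\frac H{\varepsilon^2}\ge\frac{\sigma r^2}{4(d-1)}-o(1).
\ee
On a fixed ball, Eqs.~(\ref{KO}) and (\ref{low}) force $\sigma\le C_\omega(1+\sqrt\sigma)$. Every $\sigma<\sigma_\omega$ is allowed by the lower bound on $s^*$, so $\sigma_\omega<\infty$.

\emph{Step 3: the limiting inequality.} For $Y\in\omega$, let $F(Y)$ be the upper limit of $\ln[H(y)/\varepsilon^2]$ as $\varepsilon\to0$ and $y/w\to Y$. This function is upper semicontinuous, may take the value $-\infty$, and is locally bounded above by Step 1. We claim that if a smooth $f$ touches $F$ from above at $Y_0$, then $\Delta f(Y_0)\ge N(f(Y_0))$.

Suppose not. After adding $|Y-Y_0|^4$ to $f$, we find a small closed ball $\mathcal B$ about $Y_0$ and a number $t_1>0$ such that $\Delta f<N(f+t)$ on $\mathcal B$ for $|t|\le t_1$, $F\le f$ on $\mathcal B$, and $F<f-2t_1$ on $\partial\mathcal B$. Take the matched trial pairs with $h=\varepsilon^2e^{f+t}$ and $\eta=-\varepsilon^3$. The bracket in Eq.~(\ref{res}) is $\varepsilon^2[\Delta f-N(f+t)]+O(\varepsilon^3)<0$, and the remaining terms are $-\kappa\varepsilon^3+O(\varepsilon^4)<0$. So these pairs are barriers on the columns over $\mathcal B$.

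By Eq.~(\ref{match}), for small $\varepsilon$ they exceed $X$ on the adjacent columns for all $|t|\le t_1$, and on all columns over $\mathcal B$ for $t=t_1$. Sliding to $t=-t_1$ and using Eq.~(\ref{match}) again gives $F(Y_0)\le f(Y_0)-t_1$, a contradiction.

\emph{Step 4: smoothing.} Fix $\lambda<\lambda'<1$, and for integers $\nu$ form the sup-convolution \cite{cil}
\[
F_\nu(Y)=\max_{Y'\in\lambda'\bar\omega}\big[F(Y')-\nu|Y-Y'|^2\big].
\]
Let $Y$ stay in a compact subset of $\lambda'\omega$. By Step 1, and by Eq.~(\ref{low}) with $r=\nu^{-1/2}$, the function $F_\nu$ is finite, and a maximizer $Y_\nu$ satisfies $\nu|Y-Y_\nu|^2=O(\ln\nu)$. Since $F(Y)\le F_\nu(Y)\le F(Y_\nu)$, upper semicontinuity gives $F_\nu(Y)\downarrow F(Y)$ and $F(Y_\nu)\to F(Y)$.

The function $F_\nu$ is semiconvex. It is therefore twice differentiable almost everywhere, and its distributional Laplacian dominates the pointwise one. A test function that touches $F_\nu$ from above at $Y$ touches $F$ at $Y_\nu$ after a translation and the addition of a constant. Step 3 thus gives $\Delta F_\nu(Y)\ge N(F(Y_\nu))>0$ almost everywhere, for large $\nu$.

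So $F$ is a decreasing limit of subharmonic functions, and it is not identically $-\infty$ by Step 2. Hence $F_\nu\to F$ in $L^1_{\rm loc}$, and Fatou's lemma gives $\Delta F\ge N(F)$ as distributions. Since $N$ is convex, a mollification of $F$ is a smooth solution of Eq.~(\ref{eff}) in $\lambda\omega$. Therefore $\lambda^4\sigma\le\sigma_\omega$. Letting $\lambda\to1$ completes the proof of Eq.~(\ref{quartic}).

\medskip
\emph{The constant in two dimensions.} With $f=\frac12\ln\sigma+\varphi$, Eq.~(\ref{eff}) reads $\varphi''\ge2\sqrt\sigma\cosh\varphi$ on $(-\frac12,\frac12)$. By convexity we may average $\varphi$ with its reflection, and so assume that it is even. Put $x_0=\sinh\varphi(0)$. On $[0,\frac12)$ we have $\varphi'\ge0$, and integration gives $\varphi'^2\ge4\sqrt\sigma(\sinh\varphi-x_0)$. Hence
\be
\label{ellint}
\sigma^{1/4}\le\int_{x_0}^\infty\frac{dx}{\sqrt{(x-x_0)(1+x^2)}}=\frac{2K(k)}{(1+x_0^2)^{1/4}},\qquad
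k^2=\frac12\Big(1-\frac{x_0}{\sqrt{1+x_0^2}}\Big).
\ee
Conversely, if Eq.~(\ref{ellint}) holds, the even solution of $\varphi''=2\sqrt\sigma\cosh\varphi$ with this $x_0$ exists on the whole interval. Since $1/(1+x_0^2)=4k^2(1-k^2)$, Eq.~(\ref{ell}) follows. \qed

\section{Comparison with the filtered random matrix ensemble}

We prove Corollary~\ref{cor}. The FRM law of Ref.~\cite{gs} is the law of $P_1t_0^\dagger P_2t_0P_1$ on the range of $P_1$. Here $P_2$ is a projector of trace $m_2$, free from $t_0t_0^\dagger$, and $P_1$ is a projector of trace $m_1$, free from $t_0^\dagger P_2t_0$. The unfiltered eigenvalue is $T_0=1/\cosh^2x$, with $x$ uniform on $[0,1/\bar T]$. We first show that every such law obeys
\be
\label{FRM}
\Tm\le\frac32\,\frac{\langle T^2\rangle}{\langle T\rangle}+C\langle T\rangle^{1/2},
\ee
with an absolute constant $C$.

The moment formulas of Ref.~\cite{gs} are $\langle T\rangle=m_2\langle T_0\rangle$ and $\mathrm{Var}\,T=m_1m_2[m_2\mathrm{Var}\,T_0+(1-m_2)\langle T_0\rangle^2]$. Also, $\langle T_0^2\rangle/\langle T_0\rangle=1-\frac13\tanh^2(1/\bar T)\ge\frac23$. Hence
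\[
\frac{\langle T^2\rangle}{\langle T\rangle}\ge\frac23\,m_1\big(m_2+\langle T_0\rangle\big)-2\langle T\rangle .
\]
If a projector $P$ of trace $m$ is free from $a\ge0$, then $\|a^{1/2}P\|\le\sqrt{\tau(a)}+\sqrt{m\|a\|}$. To see this, conjugate $P$ by a free Haar unitary $z=\mathsf c+\mathsf d$, and bound $a^{1/2}\mathsf cP$ and $a^{1/2}\mathsf dP$ by Eq.~(\ref{fock}). Applying this inequality twice gives
\[
\sqrt{\Tm}\le\sqrt{\langle T\rangle}+\sqrt{m_1}\Big(\sqrt{m_2}+\sqrt{\langle T_0\rangle}\Big).
\]
Thus $\Tm\le m_1(m_2+\langle T_0\rangle)+C\langle T\rangle^{1/2}$, and Eq.~(\ref{FRM}) follows.

Now consider the network. Expand Eq.~(\ref{uv}) as $u=gu^0+O(g^3)$ and $v=gv^0+g^3v^1+O(g^5)$. The functions $u^0$ and $v^0$ are harmonic, with terminal values $1_I$ and $1_O$. The function $v^1$ vanishes on the terminals and satisfies $-\Delta v^1_x=u^0_x\sum_{y\sim x}(v^0_y-v^0_x)^2$. Equation~(\ref{mu}) and Green's identity give
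\[
|I|\langle T\rangle=\sum_{x\in I}v^0_{x'},\qquad
|I|\langle T^2\rangle=\sum_{x\in I}(v^0_{x'})^2+\sum_{\text{sites }x}(u^0_x)^2\sum_{y\sim x}(v^0_y-v^0_x)^2 .
\]
This is the lattice form of the long-range correlation formula used in Ref.~\cite{popoff}. As $\Sigma$ increases to $\mathbb Z^{d-1}$, we have $v^0\to j/L$, and the sum of $u^0$ over the layer $j$ increases to $|I|(1-j/L)$. In this limit,
\be
\label{second}
\langle T\rangle=\frac1L,\qquad
\frac{\langle T^2\rangle}{\langle T\rangle}=\frac23+\frac1{3L^2}-\frac2{L|I|}\sum_{\text{sites}}u^0\Big(1-\frac jL-u^0\Big).
\ee
The two factors in the sum are the probabilities that a random walk leaves through the lit part and through the dark part of the front face. Consider the sites with $L/3\le j\le2L/3$ whose lateral distance from $\partial(w\omega)$ is at most $L$. Because $\omega$ is convex, both parts of the face contain a ball of radius $cL$ within distance $CL$ of such a site. Both probabilities are therefore bounded below there. There are at least $cL^2w^{d-2}$ such sites, while $|I|\le Cw^{d-1}$. The last term of Eq.~(\ref{second}) is thus at most $-cL/w$.

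By Eq.~(\ref{FRM}), an FRM law with these two moments has $\Tm\le1-cL/w+CL^{-1/2}$. Theorem~\ref{thm2} gives $\Tm\ge1-C(L/w)^4$, uniformly in $\Sigma$. The two bounds are incompatible when $w/L$, then $L$, and then $\Sigma$ are large. \qed

\section{Conformal invariance in two dimensions}

We prove Theorem~\ref{thm3}. A \emph{continuum $s$-subsolution} is a pair $(p,q)$ that is continuous on $\bar\Omega$, is $C^2$ with $p+q>0$ in $\Omega$, obeys Eq.~(\ref{bc}) on $\partial\Omega$ with the arcs $\mathsf I$ and $\mathsf O$, and satisfies
\be
\label{cont}
\Delta p\ge\frac{2|\nabla p|^2}{p+q},\qquad \Delta q\ge\frac{2|\nabla q|^2}{p+q}.
\ee
Define $\mathcal T$ by Eq.~(\ref{var}), with the supremum taken over these pairs. Equation~(\ref{cont}) is conformally invariant, and conformal maps between Jordan domains extend to homeomorphisms of the closures. So $\mathcal T$ depends only on the modulus $m$. It is nondecreasing, because enlarging an arc strengthens Eq.~(\ref{bc}).

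We use three elementary facts. Equation~(\ref{cont}) is preserved by sums and positive multiples. If Eq.~(\ref{bc}) holds up to an error $\eta$, division by $1+\eta$ restores it, with $s$ lowered by $O(\eta)$. For a $C^2$ pair with $p+q$ bounded below, Taylor expansion gives
\be
\label{taylor}
\sum_{y\sim x}\frac{p_y-p_x}{p_y+q_x}=\frac{\delta^2}{p+q}\Big[\Delta p-\frac{2|\nabla p|^2}{p+q}+o(1)\Big].
\ee

\emph{From the continuum to the lattice.} The level curves of the exterior Riemann map bound Jordan domains $\Omega'\supset\bar\Omega$, and they converge uniformly to $\partial\Omega$ as parametrized curves. By Rad\'o's theorem \cite{pommerenke}, the normalized Riemann maps then converge uniformly on the closed disc. So there are conformal maps $\varphi:\Omega'\to\Omega$ that tend to the identity uniformly on $\bar\Omega$.

Given a continuum $s$-subsolution, compose it with $\varphi$ and add $\eta(1+|x|^2)$ to both components. The added pair satisfies Eq.~(\ref{cont}) strictly. The result therefore satisfies Eq.~(\ref{cont}) strictly on a neighborhood of $\bar\Omega$, and Eq.~(\ref{bc}) up to an arbitrarily small error. Restrict it to the lattice, giving each terminal the value at the far end of its uncut bond. By Eq.~(\ref{taylor}) it satisfies Eq.~(\ref{sub}) for small $\delta$. Theorem~\ref{thm1} gives $\limsup\Tm\le\mathcal T(m)$.

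\emph{From the lattice to the continuum.} Suppose that $s^*>s$ along a sequence $\delta\to0$. The solutions take values in $[-s,1]$, so along a subsequence they converge weakly. Convolve them on the lattice with a smooth mollifier of fixed radius $r$, and add a constant $\eta>0$ to both components. By Sec.~\ref{sec2}, this preserves Eq.~(\ref{sub}) at distance greater than $2r$ from $\partial\Omega$. The mollified pairs converge with all derivatives, and by Eq.~(\ref{taylor}) their limit satisfies Eq.~(\ref{cont}) in that region.

Since $p$ is subharmonic, $p_x+s$ is at most twice the probability that the walk from $x$ ends at a terminal outside $I$. In each dyadic annulus about a boundary point, with radius large compared to $\delta$ and small compared to $\Omega$, the walk makes a loop with probability bounded below. Such a loop meets $\partial\Omega$. Hence $p\le-s+\eta$ in a neighborhood, independent of small $\delta$, of any compact subarc of the interior of $\mathsf I$. The same holds for $q$ and $\mathsf O$.

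Restrict the limit to the preimage of the rectangle $[\kappa',1-\kappa']\times[\kappa,m-\kappa]$, choosing first $\kappa$ and $\eta$, then $\kappa'$, and then $r$ small. This gives a continuum subsolution with parameter $s-O(\eta)$ and modulus arbitrarily close to $m$. We have shown that
\be
\label{sand}
\mathcal T(m-)\le\liminf_{\delta\to0}\Tm\le\limsup_{\delta\to0}\Tm\le\mathcal T(m).
\ee

\emph{Small modulus.} Work in the rectangle $0\le x\le\Lambda$, $0\le y\le\pi$, with $\Lambda=\pi/m\to\infty$. In the variables of Eq.~(\ref{mob}), the conditions become $u,v\ge0$, $uv<1$ inside, $u\ge g$ on the left side, $v\ge g$ on the right side, and
\be
\label{contuv}
-\Delta u\ge\frac{2v|\nabla u|^2}{1-uv},\qquad -\Delta v\ge\frac{2u|\nabla v|^2}{1-uv}.
\ee
The value $\mathcal T$ is the infimum of $g^{-2}$. Multiplying $p$ and $q$ by a factor just below $1$ makes $u$ and $v$ positive and finite on the closed rectangle, at an arbitrarily small cost in $g$.

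Let $\phi(y)$ be a finite sine sum whose first coefficient is $c>0$. Let $U$ be harmonic, equal to $\phi$ on the left side and to $0$ on the other sides. Put $\psi=ce^{-x}\sin y$ and $E=e^{-x}+e^{x-\Lambda}$. Separation of variables gives
\[
U=\psi\,[1+O(E)],\qquad \partial_xU=-\psi\,[1+O(E)],\qquad|\nabla U|^2=c^2e^{-2x}[1+O(E)],
\]
with constants that depend only on $\phi$. For a large constant $M$ and $0\le\nu\le2\ln\Lambda/\Lambda$, define
\[
u_\pm=g\,e^{\nu x}\big[U\pm M\nu\psi\,(1-e^{-x}+e^{x-\Lambda})\big],\qquad v_\pm(x,y)=u_\pm(\Lambda-x,y).
\]
Keep $\Gamma=g^2c^2\Lambda e^{-\Lambda}$ fixed as $\Lambda\to\infty$. Differentiation gives
\begin{align}
\label{n1}
-\Delta u_\pm&=g\,e^{\nu x}\psi\;\nu\,\big[2+O(E)\pm M(3e^{-x}+e^{x-\Lambda})+o(1)\big],\\
\label{n2}
2v_\pm|\nabla u_\pm|^2&=g\,e^{\nu x}\psi\;\frac{\Gamma e^{\nu\Lambda}}\Lambda\,\big[2+O(E)+o(1)\big].
\end{align}
The $O(E)$ terms are bounded by $C_\phi E$, independently of $M$. We take $M=3C_\phi$.

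Suppose that $\Gamma<1/e$. Take $\nu=1/\Lambda$, and choose $\phi\ge0$ with $\phi\ge1$ on $[\eta,\pi-\eta]$ and $c\le4/\pi+\eta$. Then $u_+v_+=O(1/\Lambda)$, and Eqs.~(\ref{n1}) and (\ref{n2}) show that $(u_+,v_+)$ satisfies Eq.~(\ref{contuv}). It meets the boundary conditions for the shortened arcs $\eta\le y\le\pi-\eta$. Their modulus is at least $\pi/(\Lambda+C\eta)$. This follows from Dirichlet's principle for the conjugate problem, with the test function $y/\pi$ modified within unit distance of the two ends. Letting $\Gamma\uparrow1/e$ and $\eta\to0$ gives
\[
\mathcal T\le[1+o(1)]\;e\,(4/\pi)^2\Lambda e^{-\Lambda}.
\]

Suppose next that $\Gamma>1/e$, with $0\le\phi<1$ and $c\ge4/\pi-\eta$, and that a positive pair $(u,v)$ as above exists. Since $\nu\Lambda\le e^{\nu\Lambda-1}$, the prefactor in Eq.~(\ref{n2}) is at least $e\Gamma>1$ times that in Eq.~(\ref{n1}). Take the lower sign. Wherever the bracket in Eq.~(\ref{n1}) is nonnegative, the bracket in Eq.~(\ref{n2}) is at least $1-o(1)$, and is at least the former minus $o(1)$. So for $\nu>0$, throughout the open rectangle,
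\be
\label{n3}
-\Delta u_-<2\max(v_-,0)\,|\nabla u_-|^2,
\ee
and likewise with $u_-$ and $v_-$ exchanged.

On the boundary $u_-<u$ and $v_-<v$ for all $\nu$. At $\nu=0$ this also holds inside, because $u$ and $v$ are superharmonic. Now increase $\nu$. At a first contact, say of $u_-$ with $u$, the gradients agree, and $-\Delta u_-\ge-\Delta u\ge2v|\nabla u_-|^2$. This contradicts Eq.~(\ref{n3}), so no contact occurs. But at $\nu=2\ln\Lambda/\Lambda$ both $u_-$ and $v_-$ are positive at the center, with product $[1+o(1)]\Gamma\Lambda>1$. This contradicts $uv<1$. The matching lower bound on $\mathcal T$ follows, and Eq.~(\ref{small}) is proved.

\emph{Continuity and large modulus.} If the input is split into two parts, the corresponding matrices $tt^\dagger$ add. So $\Tm$ is subadditive in the input. In a disc with a fixed output arc, split an input arc of modulus $m+\eta$ into one of modulus $m-\eta$ and a short remainder, whose modulus tends to $0$ with $\eta$. Equation~(\ref{sand}) gives $\mathcal T(m+)\le\mathcal T(m-)+\mathcal T(0+)$, and $\mathcal T(0+)=0$ by Eq.~(\ref{small}). Thus $\mathcal T$ is continuous, and Eq.~(\ref{sand}) gives $\Tm\to\mathcal T(m)$.

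The rectangle $(0,1)\times(-m/2,m/2)$ with $\delta=1/L$ is a slab covered by Theorem~\ref{thm2}, with $w=mL$. That theorem is uniform in $L$, and $\xi^2/L^2\to1/4\pi$, so Eq.~(\ref{large}) follows. The two asymptotic laws and monotonicity give $0<\mathcal T<1$. \qed

\begin{thebibliography}{99}
\bibitem{dorokhov} O. N. Dorokhov, Solid State Commun. \textbf{51}, 381 (1984).
\bibitem{beenakker} C. W. J. Beenakker, Rev. Mod. Phys. \textbf{69}, 731 (1997).
\bibitem{nazarov94} Yu. V. Nazarov, Phys. Rev. Lett. \textbf{73}, 134 (1994).
\bibitem{vellekoop} I. M. Vellekoop and A. P. Mosk, Phys. Rev. Lett. \textbf{101}, 120601 (2008).
\bibitem{cao} H. Cao, A. P. Mosk, and S. Rotter, Nat. Phys. \textbf{18}, 994 (2022).
\bibitem{gs} A. Goetschy and A. D. Stone, Phys. Rev. Lett. \textbf{111}, 063901 (2013), and its Supplementary Material; arXiv:1304.5562.
\bibitem{popoff} S. M. Popoff, A. Goetschy, S. F. Liew, A. D. Stone, and H. Cao, Phys. Rev. Lett. \textbf{112}, 133903 (2014).
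\bibitem{hsu} C. W. Hsu, S. F. Liew, A. Goetschy, H. Cao, and A. D. Stone, Nat. Phys. \textbf{13}, 497 (2017).
\bibitem{nazarov99} Yu. V. Nazarov, Superlattices Microstruct. \textbf{25}, 1221 (1999).
\bibitem{gg25} D. Gaspard and A. Goetschy, Phys. Rev. Lett. \textbf{135}, 033804 (2025); Phys. Rev. Res. \textbf{7}, 033071 (2025).
\bibitem{gg26} D. Gaspard and A. Goetschy, \emph{How shaped waves propagate in scattering media}, arXiv:2609.39586.
\bibitem{lehner} F. Lehner, Amer. J. Math. \textbf{121}, 453 (1999).
\bibitem{golubov} A. A. Golubov and M. Yu. Kupriyanov, J. Low Temp. Phys. \textbf{70}, 83 (1988).
\bibitem{yilmaz} H. Y{\i}lmaz, C. W. Hsu, A. Yamilov, and H. Cao, Nat. Photon. \textbf{13}, 352 (2019).
\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen, Ann. of Math. \textbf{162}, 711 (2005).
\bibitem{schultz} H. Schultz, Probab. Theory Relat. Fields \textbf{131}, 261 (2005).
\bibitem{cm} B. Collins and C. Male, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{47}, 147 (2014).
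\bibitem{haagerup} U. Haagerup, Invent. Math. \textbf{50}, 279 (1979).
\bibitem{ks} T. Kemp and R. Speicher, J. Funct. Anal. \textbf{251}, 141 (2007).
\bibitem{evans} L. C. Evans, Proc. Roy. Soc. Edinburgh A \textbf{111}, 359 (1989).
\bibitem{bs} G. Barles and P. E. Souganidis, Asymptotic Anal. \textbf{4}, 271 (1991).
\bibitem{keller} J. B. Keller, Comm. Pure Appl. Math. \textbf{10}, 503 (1957).
\bibitem{osserman} R. Osserman, Pacific J. Math. \textbf{7}, 1641 (1957).
\bibitem{cil} M. G. Crandall, H. Ishii, and P.-L. Lions, Bull. Amer. Math. Soc. \textbf{27}, 1 (1992), Appendix.
\bibitem{pommerenke} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps} (Springer, Berlin, 1992), Chap.~2.
\end{thebibliography}

\end{document}
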